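# A Short Regret Proof for the Timing Bandit: A Slot-by-Slot Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deployed learning model loses accuracy as it ages, and each update has a price. Lin, Wang, Su, and Chen cast the choice of update times as a *consecutive* multi-armed bandit. Their main theorem gives an arm elimination algorithm regret $\tilde O(\sqrt{KT})$, where $T$ is the horizon and $K$ is the longest allowed time between updates. Their analysis counts the pulls of each arm and solves two linear programs. We give a short proof for the same algorithm by bounding the regret of each time slot. The only outside result used is Hoeffding's inequality, and no monotonicity is assumed. The resulting bound, $O(\sqrt{KT\log T})$, saves a logarithmic factor and has the best possible order for this algorithm.

## I. Introduction

The operator of a learning model must decide how often to retrain it. Frequent updates are expensive, while rare updates leave a stale model in service. If the rate of degradation is unknown, a good update period has to be learned during operation.

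Lin et al. [1] treat each period $k\in[K]=\{1,\dots,K\}$ as an arm. A pull of arm $k$ lasts $k$ slots and yields a sample for each of the arms $1,\dots,k$. Their main result [1, Theorem 4] is that an elimination algorithm, which always pulls the largest remaining arm, has regret $\tilde O(\sqrt{KT})$. Much of their proof is spent on the unequal durations of the pulls.

In this paper, we handle the durations with one observation: by slot $t$, every remaining arm has been sampled at least $t/K-1$ times. Slot $t$ therefore has regret $O(\sqrt{K\log T/t})$, and summing over $t$ gives the theorem. Our **contributions** are as follows.

▷ In Sec. IV-B, we bound the regret of the algorithm of [1] by $O(\sqrt{KT\log T})$, with explicit constants. The proof, in Appendix A, uses no result of [1].

▷ In Sec. IV-C, we show that this order cannot be improved for the algorithm. We also show that our proof avoids a monotonicity claim in the original analysis that can fail.

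## II. Related Work

The only earlier proof of the theorem that we know is [1, Appendices B and D]. It passes to a surrogate regret and derives constraints on the pull counts for three types of arms. It then splits the arms into two classes, solves a linear program for each, and estimates both optimal values. Our proof needs none of these steps.

Arm elimination goes back to Even-Dar, Mannor, and Mansour [2]. Three devices in our proof are standard and can be found in [3, Ch. 1]: drawing all samples in advance, working on a clean event, and bounding a surviving arm's gap by a multiple of the confidence radius.

The closest argument is that of Zhao and Chen [4] for one-sided feedback with pulls of unit duration. They play the extreme remaining arm, bound its gap by four confidence radii, and sum over rounds. We follow that outline. Han, Zhou, and Weissman [5] use a similar rule for inventory control. The theorem of [4] does not cover the present setting, for two reasons. First, weighting each of up to $T$ pulls by a duration of up to $K$ gives only $\tilde O(K\sqrt T)$. Second, the test in [1] also compares against the frozen estimates of eliminated arms. What we add is the slot accounting and a short induction that deals with the frozen estimates. Table I compares the proofs.

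TABLE I: Comparison of analyses, for $K\le T$ and fixed cost bounds.

| Analysis | Pull duration | Regret is summed over | Bound |
|---|---|---|---|
| Zhao and Chen [4] | $1$ | Rounds | $O(\sqrt{T\log T})$ |
| Lin et al. [1, Eq. (63)] | Arm index | Arms, via two linear programs | $O(\sqrt{KT}\log^{3/2}T)$ |
| **This work** | Arm index | Slots | $O(\sqrt{KT\log T})$ |

Pulls that consume a time budget also arise in bandits with restarts [6] or with an option to give up [7]. Those models have random durations, and we do not use their results.

## III. Model and Problem Formulation

We recall the model of [1]. All logarithms are natural.

### A. System Model

**Model Age.** There are $T$ slots. The model has age one in the first slot and in the slot following an update. Otherwise its age grows by one per slot. The age may not exceed $K$.

**Degradation Cost.** In a slot with age $a$, the operator pays and observes a fresh, independent draw from an unknown distribution $\nu_a$ on $[0,M]$. Its mean is $\tilde g(a)$.

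**Update Cost.** Updating a model of age $a$ costs a known amount $C(a)\in[0,C]$. We write $B=C+M>0$.

In [1], both $\tilde g(\cdot)$ and $C(\cdot)$ are assumed non-decreasing. We do not need this.

### B. Benchmark and Performance Metric

The updates cut the horizon into intervals of at most $K$ slots. An interval is *complete* if it ends with an update, so only the last one can be incomplete. Define

$$
\beta_k=\sum_{a=1}^k\tilde g(a),\qquad \mu_k=\frac{\beta_k+C(k)}{kB}\in[0,1].
$$

A complete interval of length $k$ has cost $\beta_k+C(k)=kB\mu_k$, and an incomplete one has cost $\beta_k$. The cost of a schedule is the sum over its intervals.

Let $k^*$ minimize $\mu_k$, and put $\mu^*=\mu_{k^*}$. The benchmark updates every $k^*$ slots and has cost $OPT(T)$. If $ALG(T)$ is the expected cost of the algorithm's schedule, the regret is

$$
R(T)=ALG(T)-OPT(T),
$$

as in [1, Eqs. (8)–(12)].

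## IV. Algorithm and Regret Analysis

### A. The Arm Elimination Algorithm

To *pull arm $k$* is to keep the model for $k$ slots and then update it. Algorithm 1 is the algorithm of [1], indexed by pulls. Its confidence radius is

$$
r_m=\sqrt{\frac{2\log T}{m}}.
$$

**Algorithm 1: Arm Elimination [1]**

Start with the active set $\mathcal A=[K]$. For $m=1,2,\dots$:

1. Let $k_m=\max\mathcal A$. If fewer than $k_m$ slots remain, keep the model to the end and stop.
2. Pull arm $k_m$ and observe the degradation costs $G_{m,1},\dots,G_{m,k_m}$.
3. For each $k\in\mathcal A$, compute
$$
X_{m,k}=\frac{C(k)+\sum_{a=1}^kG_{m,a}}{kB},\tag{1}
$$
and store the estimate $\bar\mu_k=\frac1m\sum_{i=1}^mX_{i,k}$.
4. *(Test $m$.)* Remove from $\mathcal A$ every $k$ with $\bar\mu_k\ge\min_{j\in[K]}\bar\mu_j+2r_m$.

Line 3 uses only observed values, because $\mathcal A$ never grows and its largest arm is always pulled. As in [1], the minimum in Line 4 includes eliminated arms, which keep their last estimates. If $\mathcal A$ ever becomes empty, we allow any feasible continuation.

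### B. Regret Bound

**Theorem 1.** *For all $K\ge1$ and $T\ge2$, Algorithm 1 satisfies*

$$
R(T)\le (C+M)\left(16\sqrt{KT\log T}+K+1\right).
$$

The proof is in Appendix A. If $K\le T$, then $K\le\sqrt{KT}$. If $K>T$, then trivially $R(T)\le BT\le B\sqrt{KT}$. Hence $R(T)=O(B\sqrt{KT\log T})$ in all cases, which gives [1, Theorem 4].

### C. Tightness and Comparison

A more elaborate analysis of Algorithm 1 could not improve the order of this bound.

**Proposition 2.** *Let $T\ge2$ and $2\le K\le T/(2\log T)$. There is an instance with $B=1$ and non-decreasing $\tilde g(\cdot)$ and $C(\cdot)$ on which Algorithm 1 has $R(T)\ge\frac13\sqrt{2KT\log T}$.*

The proof is in Appendix B. This lower bound concerns Algorithm 1 only.

**Remark.** The original analysis asserts that the gaps $\mu_k-\mu^*$ are non-decreasing for $k>k^*$ [1, Eq. (36)], and uses this to set up and solve its linear programs. The model does not imply it. Take $K=3$, no degradation cost, and update costs $1,4,4$. Then $(B\mu_1,B\mu_2,B\mu_3)=(1,2,4/3)$, so $k^*=1$ but $\mu_2>\mu_3$. Our proof uses no ordering of the gaps and covers such instances.

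## V. Conclusion

The regret bound for the timing bandit follows from the usual gap estimate for arm elimination once each interval's cost is spread over its slots. The factor $\sqrt K$ appears because a new sample can take $K$ slots to arrive. By Proposition 2, a better worst-case order would require a different algorithm.

## Appendix

### A. Proof of Theorem 1

*Proof.* Since $R(T)\le BT$, we may assume $K\le T$.

**Step 1: The clean event.** Draw independent $G_{m,a}\sim\nu_a$ for all $m\in[T]$ and $a\in[K]$ in advance, and let the $m$-th interval read its costs from row $m$. Each slot reads a new entry determined by the past, so the law of the process is unchanged. Now (1) defines $X_{m,k}$ for all $m$ and $k$. For fixed $k$, these variables are i.i.d. in $[0,1]$ with mean $\mu_k$. Let

$$
\mathcal E=\left\{\left|\frac1m\sum_{i=1}^mX_{i,k}-\mu_k\right|<r_m\ \text{ for all }k\in[K],\ m\in[T]\right\}.
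$$

Hoeffding's inequality [8] says that an average of $m$ i.i.d. variables in $[0,1]$ differs from its mean by $r$ or more with probability at most $2e^{-2mr^2}$. A union bound gives $\Pr[\mathcal E^c]\le 2KT\cdot T^{-4}\le 1/T$.

**Step 2: On $\mathcal E$, surviving arms are good.** We show by induction that $k^*$ stays active and that every eliminated arm has an estimate above $\mu^*$. Suppose this holds before test $m$. Active arms have $\bar\mu_k>\mu_k-r_m$, so all $K$ estimates exceed $\mu^*-r_m$. Any arm removed by test $m$ thus has an estimate above $\mu^*+r_m$. It is not $k^*$, because $\bar\mu_{k^*}<\mu^*+r_m$. This completes the induction.

Every arm $k$ that survives test $m$ therefore satisfies

$$
\mu_k<\bar\mu_k+r_m<\bar\mu_{k^*}+3r_m<\mu^*+4r_m.\tag{2}
$$

**Step 3: Sum over slots.** In both the algorithm's schedule and the benchmark, spread the cost of each interval evenly over its slots. Every charge lies in $[0,B]$. Let $Bd_t$ be the algorithm's charge at slot $t$ minus the benchmark's. Then

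$$
d_t\le1,\qquad R(T)=B\,\mathbb E\sum_{t=1}^Td_t .
$$

We claim that on $\mathcal E$,

$$
d_t\le 8\sqrt{\frac{K\log T}{t}}\qquad\text{for all }t\le T-K.\tag{3}
$$

For $t\le K$, the right side exceeds $1$. For $K<t\le T-K$, slot $t$ lies in a complete interval of both schedules. For the algorithm, this is interval $m+1$ for some $m\ge1$. Intervals have at most $K$ slots, so $t\le(m+1)K\le2mK$. Arm $k_{m+1}$ survived test $m$, and (2) gives

$$
d_t=\mu_{k_{m+1}}-\mu^*<4\sqrt{\frac{2\log T}{m}}\le8\sqrt{\frac{K\log T}{t}}.
$$

This proves (3). Use $d_t\le1$ for the last $K$ slots, and for all slots when $\mathcal E$ fails. Since $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$,

$$
\frac{R(T)}{B}\le\sum_{t=1}^{T}8\sqrt{\frac{K\log T}{t}}+K+T\Pr[\mathcal E^c]\le16\sqrt{KT\log T}+K+1.\qquad\square
$$

### B. Proof of Proposition 2

*Proof.* Let $M=1$, $C=0$, and $\varepsilon=\sqrt{2K\log T/T}\le1$. Let the degradation cost be exactly $0$ at age one and exactly $\varepsilon$ at every larger age. Then $k^*=1$ and $OPT(T)=0$.

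All estimates lie in $[0,\varepsilon]$, and $r_m\ge\varepsilon$ whenever $m\le T/K$. Hence the first $\lfloor T/K\rfloor$ tests remove no arm, and the algorithm uses period $K$ throughout. It pays $\varepsilon$ in all but $\lceil T/K\rceil$ slots. Therefore

$$
R(T)\ge\varepsilon\lfloor T/2\rfloor\ge\frac{\varepsilon T}{3}=\frac13\sqrt{2KT\log T}.\qquad\square
$$
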